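# Equilibrium Two-Phase Investment Strategies in a Social Network: A Short Proof by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-phase game of Dhamal, Ben-Ameur, Chahed, and Altman, in which two camps invest on the nodes of a social network and a node's bias determines how strongly each camp influences it. Their main result is that, under sign assumptions on the parameters, mixed Nash equilibria exist and can be computed in polynomial time. We give a short proof that assumes only the standard convergence condition on the network weights. For rational data, one linear program yields an $\varepsilon$-equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$. Letting $\varepsilon\to0$ proves that an exact equilibrium exists. Exact rational output is impossible in general, since a two-node rational instance has value $24-6\sqrt{10}$. The original proof solves an auxiliary matrix game, whose value differs from that of the investment game on this instance. Under the sign assumptions, we also recover the exact polynomial time solution of that matrix game.

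## 1 Introduction

Campaigns for votes or customers are often run in phases, so that the opinions formed in one phase become the biases with which people enter the next. Dhamal et al. [1] model this with a good camp and a bad camp, which respectively maximize and minimize the sum of the final opinions in a social network. Each camp distributes a budget over the nodes and over two phases. A node that leans towards a camp is more receptive to it, so an early investment raises the return on a later one.

This effect makes a camp's utility quadratic, and in general not concave, in its own investments. The main result of [1] is that equilibria can nevertheless be found efficiently, under sign assumptions on the parameters. Its proof fixes a pair of nodes for each camp, determines a saddle point in the two budget splits, and solves the matrix game formed by the saddle values.

In this paper, we avoid these saddle points altogether. Once a camp has chosen its two nodes, its utility depends nonlinearly on its budget split $t$ only through the term $t(1-t)$, and this term does not involve the opponent. A few linear inequalities describe it to high accuracy. The nodes, the splits, and the probabilities can therefore be chosen together by one linear program.

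## 2 Related Work

The underlying opinion dynamics is that of Friedkin and Johnsen [3]. The two-phase game and the equilibrium result are due to [1], and appear again in the extended version [2]. The idea that one node per phase suffices is also from [1]. We prove the form we need by averaging, in place of their exchange argument.

In the matrix game of [1], a camp's budget split may depend on the nodes chosen by its opponent. The investment game gives it no such information. We show that the two games can have different values, and so we treat both.

Existence alone follows from Glicksberg's theorem [4], which we do not use. Representing mixed strategies by finitely many moments is standard for polynomial games; see Stein, Ozdaglar, and Parrilo [5]. Polyhedral approximations of logarithmic size go back to Ben-Tal and Nemirovski [6]. The one we use is Yarotsky's sawtooth approximation of the parabola [7], written with linear inequalities as in Beach, Hildebrand, and Huchette [8]. Lemma 2 below follows from their work, and we include a direct proof. Scaling variables by probabilities is Balas's device for unions of polytopes [9]. The only results quoted in the main proof are linear programming duality, applied as in Charnes [10], and the polynomial time solvability of linear programs [11].

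Our contributions are as follows, where running times refer to rational data.

- Assuming only the convergence condition, we prove that a mixed Nash equilibrium exists, and compute an $\varepsilon$-equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 1). The proof needs no first-order conditions, convex-concave minimax theorem, or separate case for a camp that does not invest.
- We recover the exact algorithms of [1], for a single camp (Section 5.1) and, under their sign assumptions, for the matrix game (Section 5.3).
- We give rational instances with irrational value (Section 6). Thus an algorithm with rational output cannot dispense with $\varepsilon$ in Theorem 1.

## 3 Model

We use the bias-dependent model of [1, Section 6].

### 3.1 Parameters

Let $N=\{1,\dots,n\}$ be the set of nodes. Node $i$ has initial bias $v_i^{(0)}=v_i^0$. It gives weight $w_{ii}^0$ to its bias, $w_{ij}$ to the opinion of node $j$, and a total of $\theta_i$ to the two camps. Throughout, we assume the *convergence condition*

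$$\forall i:\quad \sum_j |w_{ij}|<1 .$$

So $\Delta=(\mathbf I-\mathbf w)^{-1}=\sum_{l\ge0}\mathbf w^l$ exists, where $\mathbf w=(w_{ij})$.

In phase $p\in\{1,2\}$, the good and bad camps invest $x_i^{(p)}\ge0$ and $y_i^{(p)}\ge0$ on node $i$. Their budgets $k_g,k_b\ge0$ impose

$$\sum_i \big(x_i^{(1)}+x_i^{(2)}\big)\le k_g,\qquad \sum_i \big(y_i^{(1)}+y_i^{(2)}\big)\le k_b .$$

The *sign assumptions* of [1] are $w_{ij}\ge0$, $w_{ii}^0\in[0,1]$, $\theta_i\ge0$, and $v_i^0\in[-1,1]$ for all $i,j$. We need them only in Section 5.3.

### 3.2 Opinion Update Rule

In phase $p$, node $i$ gives the camps the weights

$$w_{ig}^{(p)}=\frac{\theta_i}{2}\big(1+w_{ii}^0v_i^{(p-1)}\big),\qquad w_{ib}^{(p)}=\frac{\theta_i}{2}\big(1-w_{ii}^0v_i^{(p-1)}\big).$$

It repeatedly updates its opinion by

$$v_i\leftarrow w_{ii}^0v_i^{(p-1)}+\sum_j w_{ij}v_j+w_{ig}^{(p)}x_i^{(p)}-w_{ib}^{(p)}y_i^{(p)} .$$

The phase ends in the steady state

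$$v_j^{(p)}=\sum_i\Delta_{ji}\Big(w_{ii}^0v_i^{(p-1)}+w_{ig}^{(p)}x_i^{(p)}-w_{ib}^{(p)}y_i^{(p)}\Big).\tag{1}$$

## 4 Problem Formulation

The camps simultaneously choose $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})$ and $\mathbf y=(\mathbf y^{(1)},\mathbf y^{(2)})$. The good camp receives $U(\mathbf x,\mathbf y)=\sum_i v_i^{(2)}$, and the bad camp receives $-U(\mathbf x,\mathbf y)$. We call this the *investment game*. A pair of mixed strategies is an *$\varepsilon$-equilibrium* if neither camp can gain more than $\varepsilon$ in expectation by deviating. A Nash equilibrium is the case $\varepsilon=0$.

Let $r_j=\sum_i\Delta_{ij}$ and $c_i=w_{ii}^0v_i^0$. Applying (1) to the two phases gives

$$v_j^{(1)}=\sum_i\Delta_{ji}\Big(c_i+\frac{\theta_i}{2}(1+c_i)x_i^{(1)}-\frac{\theta_i}{2}(1-c_i)y_i^{(1)}\Big),$$

$$U=\sum_j r_j\Big[w_{jj}^0v_j^{(1)}\Big(1+\frac{\theta_j}{2}\big(x_j^{(2)}+y_j^{(2)}\big)\Big)+\frac{\theta_j}{2}\big(x_j^{(2)}-y_j^{(2)}\big)\Big].$$

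Separating the products of two investments of the same camp, we get

$$U(\mathbf x,\mathbf y)=L(\mathbf x,\mathbf y)+\sum_{i,j}A_{ij}x_i^{(1)}x_j^{(2)}-\sum_{i,j}B_{ij}y_i^{(1)}y_j^{(2)},\tag{2}$$

where $L$ is affine in each of $\mathbf x$ and $\mathbf y$ separately, and

$$A_{ij}=\frac{\theta_i\theta_j}{4}r_jw_{jj}^0\Delta_{ji}(1+c_i),\qquad B_{ij}=\frac{\theta_i\theta_j}{4}r_jw_{jj}^0\Delta_{ji}(1-c_i).$$

For rational data, all coefficients in (2) are obtained in polynomial time after one matrix inversion. The main proof uses nothing about $U$ beyond the form (2).

## 5 Two-Phase Strategies

We regard unspent budget as invested on a dummy node $0$, which does not appear in $U$. Thus every strategy exhausts the budget, and $A_{ij}=B_{ij}=0$ if $i=0$ or $j=0$.

For a pair $e=(i,j)\in(N\cup\{0\})^2$ and a split $t\in[0,1]$, let $\mathbf x_e(t)$ invest $k_gt$ on $i$ in the first phase and $k_g(1-t)$ on $j$ in the second. Define $\mathbf y_f(u)$ likewise. With $\phi(t)=t(1-t)$, $a_e=k_g^2A_e$, and $b_f=k_b^2B_f$, Equation (2) becomes

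$$U\big(\mathbf x_e(t),\mathbf y_f(u)\big)=L\big(\mathbf x_e(t),\mathbf y_f(u)\big)+a_e\phi(t)-b_f\phi(u).\tag{3}$$

Let $E_g=\{e:a_e\ge0\}$ and $E_b=\{f:b_f\ge0\}$.

**Lemma 1.** *For every $\mathbf x$, some finite lottery over strategies $\mathbf x_e(t)$ with $e\in E_g$ does at least as well as $\mathbf x$ against every $\mathbf y$. The same holds for the bad camp with $E_b$.*

*Proof.* Write $\mathbf x=(k_gt\,\alpha,\ k_g(1-t)\,\beta)$ with probability vectors $\alpha,\beta$. By (2), $U$ is affine in each of $\alpha$ and $\beta$, so

$$U(\mathbf x,\mathbf y)=\sum_{i,j}\alpha_i\beta_j\,U\big(\mathbf x_{ij}(t),\mathbf y\big).$$

If $a_{ij}<0$, then $U(\mathbf x_{ij}(t),\mathbf y)$ is convex in $t$. In that case it is no worse to replace $\mathbf x_{ij}(t)$ by the endpoints $\mathbf x_{ij}(1)=\mathbf x_{i0}(1)$ and $\mathbf x_{ij}(0)=\mathbf x_{0j}(0)$, with probabilities $t$ and $1-t$. Both $(i,0)$ and $(0,j)$ lie in $E_g$. For the bad camp, apply the same argument to $-U$. ∎

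### 5.1 The Case of a Single Camp

Let $k_b=0$. By Lemma 1, it suffices to maximize $U(\mathbf x_e(t),\mathbf 0)$ over $t$ for each $e\in E_g$, and keep the best pair. If $a_e=0$, an endpoint is optimal. Otherwise, the optimal split is the point of $[0,1]$ nearest to

$$\frac12+\frac{U(\mathbf x_e(1),\mathbf 0)-U(\mathbf x_e(0),\mathbf 0)}{2a_e}.$$

This recovers the exact polynomial time algorithm of [1, Section 6.1].

### 5.2 The Case of Competing Camps

We first replace $\phi$ by a linear function on a polytope. For an integer $m\ge1$, let

$$P=\big\{z=(z_0,\dots,z_m)\in[0,1]^{m+1}:\ |1-2z_{l-1}|\le1-z_l\ \text{ for }1\le l\le m\big\},$$

and let $h(z)=\sum_{l=1}^m4^{-l}z_l$.

**Lemma 2** (cf. [7], [8]). *Every $z\in P$ satisfies $h(z)\le\phi(z_0)$. For every $t\in[0,1]$, some $z\in P$ has $z_0=t$ and $h(z)\ge\phi(t)-4^{-m}$.*

*Proof.* Squaring the $l$-th constraint gives $z_l+\phi(z_l)\le4\phi(z_{l-1})$. Multiplying by $4^{-l}$ and summing over $l$ gives

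$$h(z)+4^{-m}\phi(z_m)\le\phi(z_0).$$

Equality holds for the point of $P$ defined by $z_0=t$ and $z_l=1-|1-2z_{l-1}|$. Both claims follow from $0\le\phi(z_m)\le1$. ∎

We also recall how a bilinear game is solved by linear programming.

**Fact** ([10], [11]). *A bilinear function $\xi^TM\eta$, maximized over a nonempty polytope $\{S\xi\le s\}$ and minimized over a nonempty polytope $\{Q\eta\ge q\}$, has a saddle point. One is given by optimal solutions of the dual linear programs*

$$\max\{q^T\lambda:\ Q^T\lambda=M^T\xi,\ \lambda\ge0,\ S\xi\le s\},$$

$$\min\{s^T\kappa:\ S^T\kappa=M\eta,\ \kappa\ge0,\ Q\eta\ge q\}.$$

*For rational data, a rational saddle point can thus be found in polynomial time.*

Call a mixed strategy of the good camp a *plan* if it draws $e\in E_g$ with some probability $\mu_e$ and plays $\mathbf x_e(t_e)$, using one split $t_e$ for each pair. Plans $(\nu_f,u_f)_{f\in E_b}$ of the bad camp are defined likewise. A plan uses at most $(n+1)^2$ pure strategies, each investing on at most one node per phase.

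**Theorem 1.** *Under the convergence condition, the investment game has a Nash equilibrium in which both camps use plans. For rational data and rational $\varepsilon\in(0,1)$, an $\varepsilon$-equilibrium in rational plans can be computed by linear programming, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Take the least $m\ge1$ such that $4^{-m}a_e\le\varepsilon$ and $4^{-m}b_f\le\varepsilon$ for all $e,f$.

*The linear program.* Let the good camp draw $e\in E_g$ with probability $\mu_e$ and use a point $z^e\in P$. Let the bad camp draw $f\in E_b$ with probability $\nu_f$ and use a point $\hat z^f\in P$. Replacing $\phi$ by $h$ in (3), we assign these choices the payoff

$$\sum_{e,f}\mu_e\nu_f\Big[L\big(\mathbf x_e(z^e_0),\mathbf y_f(\hat z^f_0)\big)+a_eh(z^e)-b_fh(\hat z^f)\Big].\tag{4}$$

The bracket is affine in each of $z^e$ and $\hat z^f$. Hence (4) is bilinear in the vectors $\xi=(\mu_e,\mu_ez^e)_e$ and $\eta=(\nu_f,\nu_f\hat z^f)_f$. Writing $\zeta^e=\mu_ez^e$, the possible vectors $\xi$ form the polytope

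$$\sum_e\mu_e=1,\qquad 0\le\zeta_l^e\le\mu_e\quad(0\le l\le m),\qquad |\mu_e-2\zeta_{l-1}^e|\le\mu_e-\zeta_l^e\quad(1\le l\le m).$$

Indeed, from a solution of these constraints we recover $z^e=\zeta^e/\mu_e\in P$, taking $z^e=0\in P$ if $\mu_e=0$. The same holds for $\eta$. By the Fact, (4) has a saddle point, given by a linear program with $O(n^2m)$ variables and constraints. This gives the stated running time. From the saddle point, form the plans with probabilities $\mu_e,\nu_f$ and splits $t_e=z_0^e$, $u_f=\hat z_0^f$.

*The plans form an $\varepsilon$-equilibrium.* Let $L_e(t)=\sum_f\nu_fL(\mathbf x_e(t),\mathbf y_f(u_f))$. By (3), the strategy $\mathbf x_e(t)$ earns $L_e(t)+a_e\phi(t)$ against the bad camp's plan, up to a constant independent of $(e,t)$. Given $e'\in E_g$ and $t\in[0,1]$, take $z$ with $z_0=t$ as in Lemma 2. Then

$$\begin{aligned}
L_{e'}(t)+a_{e'}\phi(t)-\varepsilon
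&\le L_{e'}(t)+a_{e'}h(z)\\
&\le\sum_e\mu_e\big[L_e(t_e)+a_eh(z^e)\big]\\
&\le\sum_e\mu_e\big[L_e(t_e)+a_e\phi(t_e)\big].
\end{aligned}$$

The first and last inequalities follow from Lemma 2, since $a_e\ge0$ on $E_g$. The middle one holds because deviating to $(e',z)$ does not increase (4). So no deviation $\mathbf x_{e'}(t)$ gains more than $\varepsilon$, and by Lemma 1 no other deviation does. The argument for the bad camp is symmetric.

*Existence.* Apart from the running time, the above holds for real data too. The parameters $(\mu,t,\nu,u)$ of the plans lie in a compact set independent of $\varepsilon$, so they converge along some sequence $\varepsilon\to0$. The gain from any fixed pure deviation is continuous in these parameters, and hence is at most $0$ in the limit. The limiting plans form a Nash equilibrium. ∎

### 5.3 The Case of Announced Nodes

The proof of Theorem 1 is complete. For comparison, we now recover the exact statement about the matrix game of [1, Section 6.2]. Its rows and columns are indexed by the $n^2+1$ pairs in $N^2\cup\{(0,0)\}$. Its entry at $(e,f)$ is the saddle value of $F(t,u)=U(\mathbf x_e(t),\mathbf y_f(u))$ on $[0,1]^2$. It thus describes camps that announce their nodes first and split their budgets afterwards.

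**Corollary 1.** *Under the convergence condition and the sign assumptions, the matrix game is well defined and has a mixed Nash equilibrium. For rational data, its value is rational, and an exact equilibrium can be computed in polynomial time.*

*Proof.* The sign assumptions give $\Delta_{ji}\ge0$, $r_j\ge0$, and $|c_i|\le1$, so all $a_e,b_f$ are nonnegative. Run the proof of Theorem 1 with $E_g,E_b$ replaced by $\{e\},\{f\}$, omitting the appeal to Lemma 1. A plan is then a single split, so $F$ has a saddle point.

Since $F$ is concave in $t$, a split $t$ is a best response exactly when

$$\partial_tF=0,\quad\text{or}\quad t=0\text{ and }\partial_tF\le0,\quad\text{or}\quad t=1\text{ and }\partial_tF\ge0 .$$

The same holds for $u$ with $-F$. As $F$ is quadratic, its saddle points are the solutions in $[0,1]^2$ of any of nine systems of linear constraints. For rational data, each entry is therefore rational and computable in polynomial time. The Fact, applied to two simplices, now solves the matrix game. ∎

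## 6 Examples and Results

We now show why Theorem 1 involves $\varepsilon$, and why it does not follow from Corollary 1. Let $n\ge2$, take rationals $\delta_i\in[0,1]$, and set

$$K=4n,\qquad K'=2+\sum_i\delta_i,\qquad d_i=K+1+\delta_i,\qquad R=\sum_i\sqrt{d_i}.$$

Consider the instance with $\mathbf w=0$, $v_i^0=0$, $w_{ii}^0=1/d_i$, $\theta_i=1/2$, $k_g=4K$, and $k_b=4K'$. It satisfies the sign assumptions. Moreover $|w_{ii}^0v_i^{(1)}|<1$ for all strategies, so each node's weights are nonnegative and sum to less than $1$ in both phases. In the variables $X=\mathbf x/4$ and $Y=\mathbf y/4$, the budgets are $K$ and $K'$, and

$$U=\sum_i\Big[\frac1{d_i}\big(X_i^{(1)}-Y_i^{(1)}\big)\big(1+X_i^{(2)}+Y_i^{(2)}\big)+X_i^{(2)}-Y_i^{(2)}\Big].$$

**Lemma 3.** *This investment game has value $K-K'+R^{-2}$.*

*Proof.* Let $\mu_i=\sqrt{d_i}/R$, so that $\sum_i\mu_i=1$ and $\mu_i^2/d_i=R^{-2}$.

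Suppose the bad camp plays $Y^{(1)}=0$ and $Y_i^{(2)}=2\mu_i+\delta_i$, which costs $K'$. For any $X$, put $T=\sum_iX_i^{(1)}$. Then $\sum_iX_i^{(2)}\le K-T$, and so $1+X_i^{(2)}+Y_i^{(2)}\le d_i+2\mu_i-T$. Hence

$$U-(K-K')\le\sum_iX_i^{(1)}\frac{2\mu_i-T}{d_i}\le\max_i\frac{T(2\mu_i-T)}{d_i}\le R^{-2}.$$

Suppose next that the good camp draws node $i$ with probability $\mu_i$, and plays $X_i^{(1)}=\mu_i$ and $X_i^{(2)}=K-\mu_i$. Its expected utility against any $Y$ is

$$K-\frac{K'-1}{R^2}-\sum_iY_i^{(2)}\Big(1-\frac1{R^2}\Big)-\sum_iY_i^{(1)}\Big(\frac{1+\mu_iK+Y_i^{(2)}}{d_i}-\frac1{R^2}\Big).$$

Since $n\ge2$ and $d_i/d_j\le10/9$ for all $i,j$, we have $\mu_i\le5/8$. Also, $Y_i^{(2)}\le K'\le n+1+\delta_i$. Therefore

$$1+\mu_iK+Y_i^{(2)}\le\tfrac72n+2+\delta_i\le d_i .$$

So the expected utility is at least $K-(K'-1)R^{-2}-K'(1-R^{-2})=K-K'+R^{-2}$. ∎

For $n=2$ and $(\delta_1,\delta_2)=(0,1)$, the value is

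$$5+(3+\sqrt{10})^{-2}=24-6\sqrt{10}.$$

Every Nash equilibrium has this expected utility. So none consists of finitely many rational investment vectors played with rational probabilities. By Corollary 1, the matrix game of the same instance has a rational value, and hence a different one.

**Remark 1.** The algebraic degree of the value can be exponential in $n$. Choose each $d_i\in[K+1,K+2]$ to be a rational square times the $i$-th prime. The square roots of the first $n$ primes generate a field of degree $2^n$ over $\mathbb Q$ [12], so the sums $\sum_i\pm\sqrt{d_i}$ are $2^n$ distinct conjugates of $R$. The value $K-K'+R^{-2}$ then has degree at least $2^{n-1}$.

## 7 Conclusion

Assuming only the convergence condition, we obtained mixed Nash equilibria of the two-phase investment game from an averaging identity, a telescoping inequality, and linear programming duality. For rational data, the same argument computes an $\varepsilon$-equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$, and exact rational equilibria need not exist. We also recovered the exact algorithms of [1] for a single camp and, under the sign assumptions, for the matrix game.

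Two extensions would need further ideas. With bounds on the investment per node, the lotteries in Lemma 1 may be infeasible. With three or more phases, products of a camp's own investments are also multiplied by the opponent's investments, so the utility no longer has the form (2).

## References

[1] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "Optimal multiphase investment strategies for influencing opinions in a social network," arXiv:1804.06081, 2018.

[2] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "A two phase investment game for competitive opinion dynamics in social networks," arXiv:1811.08291, 2018.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, pp. 193–206, 1990.

[4] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, pp. 170–174, 1952.

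[5] N. D. Stein, A. Ozdaglar, and P. A. Parrilo, "Separable and low-rank continuous games," arXiv:0707.3462, 2007.

[6] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, pp. 193–205, 2001.

[7] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[8] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," arXiv:2011.08823, 2020.

[9] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Applied Mathematics*, vol. 89, pp. 3–44, 1998.

[10] A. Charnes, "Constrained games and linear programming," *Proceedings of the National Academy of Sciences*, vol. 39, pp. 639–641, 1953.

[11] L. G. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Mathematics Doklady*, vol. 20, pp. 191–194, 1979.

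[12] A. S. Besicovitch, "On the linear independence of fractional powers of integers," *Journal of the London Mathematical Society*, vol. 15, pp. 3–6, 1940.
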